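# Exponential Instability of Diffusion Schrödinger Bridge with Lower Bounds on the Number of Diffusion Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Schrödinger Bridge (DSB) (De Bortoli et al., 2021) refines a score-based generative model by repeatedly learning to reverse an Euler-discretized diffusion. It approximates Iterative Proportional Fitting (IPF), whose marginal errors never increase, and it aims to save diffusion steps by shortening the time horizon $T$. We show that in the worst case DSB neither inherits this monotonicity nor saves steps. Take a standard Gaussian prior, an Ornstein–Uhlenbeck reference, and data in $\mathbb R^d$ whose mean has norm $\sqrt d$. With fewer than $d\,T\coth^2T$ steps, up to logarithms, DSB multiplies a certain high-frequency perturbation by about $9$ at every iteration. As a result, there are nearly Gaussian data for which, with exact regression, the first iterate has total variation error $o(1)$ and $O(\log d)$ further iterations raise it to $1-o(1)$. For exactly Gaussian data and any horizon, one polynomially small regression error causes the same failure. On these data the plain score-based model needs only $\tilde O(\sqrt d)$ steps. Upper bounds show that the step size threshold and the base $9$ are sharp.

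## 1 Introduction

*Score-Based Generative Modeling* (SGM) samples a data distribution by reversing a noising diffusion, which must run until it has forgotten the data (Song et al., 2021). De Bortoli et al. (2021) remove this requirement by computing a Schrödinger bridge between the data and the prior. Their algorithm, DSB, fits a backward and a forward Markov chain in turn, using a mean-matching regression. Its first iterate is an SGM. Their experiments suggest that more iterations always help, and that a short horizon then permits fewer steps.

Their convergence theory for the iterations concerns IPF, in which every time reversal is exact. We ask how much of it can be extended to DSB itself, and obtain the following answers.

**Iterating can destroy an accurate model.** The marginal errors of IPF are non-increasing and tend to zero (Léger, 2021; De Bortoli et al., 2021; Ghosal and Nutz, 2022). We construct strongly log-concave data on which DSB, with infinitely many samples and exact regression, starts almost at the data distribution and becomes almost singular to it (Theorem 2).

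**Short horizons need more steps.** Shi et al. (2022) note that the smallest usable number of steps is unknown, and relate it to the steepness of the drifts. In our examples the bridge has a 1-Lipschitz drift, and the obstacle is the *speed* $v$ at which it moves mass. With step size $\gamma$, the instability sets in at $\gamma v^2\approx1$ (Theorems 3 and 4). Since $v$ grows like $1/T$, so does the required number of steps.

**Errors accumulate exponentially.** Vargas et al. (2021) sketch a bound for approximate IPF in which errors compound through an assumed Lipschitz constant. Chen et al. (2023) ask for a milder dependence on the number $n$ of iterations. They obtain $O(\epsilon^{1/2}+n^{1/2}\epsilon)$ when the error consists of projecting onto $\epsilon$-perturbed marginals. We show that for drift errors in DSB the dependence can be $9^n$.

The closest negative results we know are of two kinds. DSB has been observed to forget its reference process while still fitting the marginals (Fernandes et al., 2021; Shi et al., 2023). De Bortoli et al. (2024, Appendix I) show in a Gaussian model that an imposed error accumulates in forward-only bridge matching, a different algorithm. To our knowledge, ours is the first proof that iterating DSB can ruin the generated distribution without any learning error.

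**Notation.** We write $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|\in[0,1]$ and identify distributions with their densities. The letter $Z$, with or without indices, denotes independent standard Gaussian variables. Complete proofs are in the supplementary.

## 2 Mean-Matching, Gaussian Bridges and Fourier Modes

### 2.1 Discrete-Time: the DSB Recursion

Fix $N$ steps of size $\gamma$ and let $T=N\gamma$. At iteration $n\ge0$, let $p^n$ and $q^n$ be the laws of the chains

$$X_0\sim p_{\rm data},\qquad X_{k+1}=X_k+\gamma f^n_k(X_k)+\sqrt{2\gamma}\,Z_{k+1},$$

$$X_N\sim p_{\rm prior},\qquad X_{k}=X_{k+1}+\gamma b^n_{k+1}(X_{k+1})+\sqrt{2\gamma}\,Z_{k+1}.$$

The generative model is the marginal $q^n_0$.

Let $F=\mathrm{Id}+\gamma f^n_k$. DSB obtains $\mathrm{Id}+\gamma b^n_{k+1}$ by regressing $X_{k+1}+F(X_k)-F(X_{k+1})$ on $X_{k+1}$ under $p^n$. It obtains $f^{n+1}$ symmetrically (De Bortoli et al., 2021, Proposition 3 and Algorithm 1). Since $\mathbb E[F(X_k)\mid X_{k+1}=x]=x+2\gamma\nabla\log p^n_{k+1}(x)$, the minimizers are

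$$b^n_{k+1}=-f^n_k+2\nabla\log p^n_{k+1},\qquad f^{n+1}_k=-b^n_{k+1}+2\nabla\log q^n_k. \tag{1}$$

We call (1) *exact DSB*. A *regression error* is a bounded measurable function added to a right-hand side of (1). The score of a Gaussian convolution grows at most linearly, so all drifts do, and every regression is well posed.

### 2.2 Continuous-Time: the Gaussian Bridge

From now on $p_{\rm prior}=\mathcal N(0,\mathbf I)$ and the reference is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$. The bridge from $\mathcal N(a,\mathbf I)$ to the prior has marginals $\mathcal N(\mu(t),\mathbf I)$ and drift $-(x-\mu(t))+\mu'(t)$. Its mean and maximal speed are

$$\mu(t)=a\,\frac{\sinh(T-t)}{\sinh T},\qquad v=\|\mu'(0)\|=\|a\|\coth T .$$

Put $\mu_k=\mu(k\gamma)$. We consider two initializations of (1):

- the usual *cold start*, $f^0_k(x)=-x$;
- the *warm start*, $f^0_k(x)=-(x-\mu_k)+(\mu_{k+1}-\mu_k)/\gamma$, which is the discretized bridge itself.

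### 2.3 The Source of the Instability

Recursion (1) evaluates the old drift at $X_{k+1}$, although that drift acted at $X_k$, about $\gamma v$ away. A von Neumann analysis (Richtmyer and Morton, 1967) shows the effect.

Linearize (1) around a flat density moving at constant speed $v$, and consider the mode $e^{\mathrm i\xi y}$ in the moving frame. Let $\omega=\gamma\xi^2$ and $\theta=\gamma v\xi$. The two updates act on the $N$ drift amplitudes by the matrix

$$H=-e^{\mathrm i\theta}\,\mathbf I+2V,\qquad V_{kl}=\omega e^{-\omega(k-l+1)}\mathbf 1_{l\le k}, \tag{2}$$

and by its adjoint. One iteration therefore has spectral radius $\|H\|^2$.

**Proposition 1.** *Let $\omega>0$ and $\theta\in\mathbb R$. Then $\|H\|\le3$, and $\|H\|>1$ if and only if*

$$e^\omega\cos\theta<\omega+\cos\frac{\pi}{N+1}.$$

*In contrast, $\|-e^{-\omega}\mathbf I+2V\|\le1$ for every $\omega>0$.*

For small $\omega$, the matrix $V$ is close to the identity on slowly varying sequences. The gain is then $-1+2=1$ at $\theta=0$, and $1+2=3$ at $\theta=\pi$. One can have $\theta=\pi$ and $\omega\ll1$ exactly when $\gamma v^2\gg1$. The next section turns this linear picture into theorems about the nonlinear recursion (1).

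## 3 Instability of Diffusion Schrödinger Bridge

Below, $L$ is the number of iterations that we follow and $m$ measures how small the perturbation is. The absolute constant $C_\star$ and the threshold $\gamma_0(m)>0$ are fixed in Appendix B.

**A1.** *The numbers $m\ge2$ and $L$ are integers, $\gamma\le\gamma_0(m)$, and*

$$\gamma^{1/20}\le T\le L,\qquad m\log(1/\gamma)\le L\le\gamma^{-1/(100C_\star)}.$$

For any fixed $T$ and $m$, A1 holds for all small $\gamma$ with $L=\lceil\log^2(1/\gamma)\rceil$. We set

$$n_0=\Big\lceil\frac{\log(L^{C_\star}/\gamma)}{4T}\Big\rceil,\qquad n_1=\lceil m\log(1/\gamma)\rceil .$$

### 3.1 Exact Regression

**Theorem 2.** *Assume A1. Let $d\ge L^{C_\star}$ and let $a\in\mathbb R^d$ satisfy $\gamma v^2\ge L^{C_\star}$. Use either the cold start with $T\ge\log(1/\gamma)$, or the warm start with any $T$. There is a density $p_{\rm data}=e^{\Psi}\mathcal N(a,\mathbf I)$, with $\sup_x\|\nabla^i\Psi(x)\|\le\gamma^m$ for $0\le i\le m$, such that exact DSB satisfies:*

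*(a) $\mathrm{TV}(q^0_0,p_{\rm data})\le C_\star\gamma(v+\sqrt d)$;*

*(b) $\mathrm{TV}(q^n_0,p_{\rm data})\ge1-\gamma$ for all $n_1\le n\le L$.*

*Sketch of proof.* We give the data a tiny ripple with $\omega=1/L$ and $\theta=\pi$. The matrix (2) is then entrywise nonnegative, and a random walk estimate shows that the ripple grows like $9^n$. We prove that no other perturbation grows faster, up to powers of $L$. At high frequencies this follows from an expansion over paths, and at low frequencies from comparison with an exactly solvable recursion. A bootstrap in the spirit of Guo and Strauss (1995) then follows the nonlinear recursion until the ripple has size $L^{-O(1)}$. Finally, $L^{O(1)}$ independent copies make the two distributions nearly singular. See Appendices C to F. ∎

For instance, let $\|a\|^2=d$, $\gamma=d^{-3/4}$ and $T\approx\log(1/\gamma)$. The SGM $q^0_0$ has error $O(d^{-1/4})$. So does every iterate of exact IPF, by data processing and (7) below. Exact DSB has error $1-o(1)$ after $O(\log d)$ iterations. The data are strongly log-concave with condition number $1+o(1)$.

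### 3.2 Arbitrary Horizons

We now use the cold start at any horizon, with exactly Gaussian data.

**Theorem 3.** *Assume A1. Let $d\ge L^{C_\star}$, $\gamma v^2\ge L^{C_\star}$ and $p_{\rm data}=\mathcal N(a,\mathbf I)$, and use the cold start.*

*(a) For $n\le\gamma^{-1/4}$, exact DSB satisfies*

$$\mathrm{TV}(q^n_0,p_{\rm data})\le C_\star\big(ve^{-2nT}+(n+1)^2\gamma(v+\sqrt d)\big).$$

*(b) There is a regression error in $b^{n_0}$, uniformly bounded by $\gamma^m$, with the following property. If all other regressions are exact, then $\mathrm{TV}(q^n_0,p_{\rm data})\ge1-\gamma$ for all $n_0+n_1\le n\le n_0+L$.*

*(c) If also $T\le1/(20m)$ and $\|a\|^2\ge L^{2C_\star}\gamma^{-1-4mT}$, this error can be chosen so that $\mathrm{TV}(q^n_0,p_{\rm data})\ge1-\gamma$ for all $0\le n\le n_0+L$.*

Fix $T$ and let $\|a\|^2=d\to\infty$. By (a), $\sqrt d\,\mathrm{polylog}(d)$ steps make the ordinary discretization bias negligible. By (b), a guarantee for the later iterates that tolerates polynomially small regression errors requires

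$$N\ \ge\ \frac{d\,T\coth^2T}{\mathrm{polylog}(d)}\ \ge\ \frac{d\,\max(T,1/T)}{\mathrm{polylog}(d)} . \tag{3}$$

Part (c) shows that early stopping does not help at short horizons. The instability takes over before the iterates have converged, unless $N\ge d^{1/(1+4mT)}/\mathrm{polylog}(d)$.

### 3.3 Sharpness

**Theorem 4.** *Assume A1. Let $d=1$, $p_{\rm data}=\mathcal N(a,1)$ and $\gamma v^2\le\pi^2L$, and use the cold start. Let $\bar q^n$ be the iterates of exact DSB. Let $q^n$ be the iterates when each regression from that of $b^{n_0}$ onwards has an arbitrary error bounded by $\mathtt M$. Then for $0\le n\le L$,*

$$\mathrm{TV}(q_0^{n_0+n},\bar q_0^{n_0+n})\le L^{C_\star}\,9^n\,\mathtt M\gamma^{-1/2}+e^{-L}.$$

*If $\gamma v^2\le L^{-C_\star}$, the same bound holds without the factor $9^n$.*

In this setting, at $\gamma v^2=\pi^2L$, Proposition 11 turns an error of size at most $9^{-n}\gamma^{-1/2}$ into a total variation error of at least $L^{-C_\star}$ in $n$ iterations. The base $9$ is therefore exact, and the transition lies at $\gamma v^2=1$ up to powers of $L$.

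## 4 Discussion

The monotonicity theorem of De Bortoli et al. (2021, Proposition 4) does not extend from IPF to DSB, even approximately and for nearly Gaussian data. Their bound for SGM under a uniform score error (their Theorem 1) cannot extend to $n$ iterations without a factor of order $9^n$, unless the step size obeys (3).

The cause lies in the loss. Tang et al. (2024) regress $X_k$ directly on $X_{k+1}$, and present this as approximately equivalent to mean-matching. In the linearization of Section 2.3, their loss replaces $e^{\mathrm i\theta}$ by $e^{-\omega}$. By Proposition 1 it has no growing mode. We have not proved nonlinear stability for that variant.

Our results have limits. They are asymptotic, assume a constant step size, and use unoptimized powers of $L$. The speed comes from a shift of the mean, which centering the data would remove. We expect other fast transport of mass to act in the same way, but do not prove it. For a cold start at a short horizon, our example uses one small regression error, and we leave open whether perturbing the data alone suffices.

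## References

Chen, Y., Deng, W., Fang, S., Li, F., et al. (2023). Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*. arXiv:2305.07247.

De Bortoli, V., Korshunova, I., Mnih, A., and Doucet, A. (2024). Schrödinger bridge flow for unpaired data translation. arXiv:2409.09347.

De Bortoli, V., Thornton, J., Heng, J., and Doucet, A. (2021). Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*. arXiv:2106.01357.

Fernandes, D. L., Vargas, F., Ek, C. H., and Campbell, N. D. F. (2021). Shooting Schrödinger's cat. *Symposium on Advances in Approximate Bayesian Inference*.

Ghosal, P. and Nutz, M. (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

Guo, Y. and Strauss, W. A. (1995). Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.*, 48.

Léger, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 84.

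Richtmyer, R. D. and Morton, K. W. (1967). *Difference Methods for Initial-Value Problems*. Interscience.

Shi, Y., De Bortoli, V., Campbell, A., and Doucet, A. (2023). Diffusion Schrödinger bridge matching. arXiv:2303.16852.

Shi, Y., De Bortoli, V., Deligiannidis, G., and Doucet, A. (2022). Conditional simulation using diffusion Schrödinger bridges. arXiv:2202.13460.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82.

Tang, Z., Hang, T., Gu, S., Chen, D., and Guo, B. (2024). Simplified diffusion Schrödinger bridge. arXiv:2403.14623.

Vargas, F., Thodoroff, P., Lawrence, N. D., and Lamacraft, A. (2021). Solving Schrödinger bridges via maximum likelihood. arXiv:2106.02081.

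## A Organization of the supplementary

Appendix B fixes constants and norms. Appendix C describes the iterates for Gaussian data. Appendix D bounds the linearized recursion and proves Proposition 1. Appendix E treats the nonlinear recursion and constructs the growing ripple. Appendix F deduces Theorems 2 to 4. In Appendices C to E we take $d=1$ and $a\ge0$ unless stated otherwise.

## B Notation

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. We write $X\lesssim Y$ for $X\le L^CY$.

Let $\eta=L^{-K}$, where $K$ is an absolute integer. No constant $C$ below depends on $K$, so we may take $K$ large compared with all of them. We then set $C_\star=10K$, and finally take $\gamma_0(m)$ small. Under A1, $L$ is as large as we wish, and

$$\gamma^{1/100}\le\eta,\qquad 1/\gamma\le e^L,\qquad L^3\le N\le e^{2L}.$$

Drifts are indexed by $k\in\{0,\dots,N-1\}$, and $k^*=N-1-k$. For a sequence of numbers, $|\cdot|$ is the maximum norm. For a function $g$ and a sequence of functions $h$, put

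$$|g|_p=\sup_y\frac{|g(y)|}{(1+|y|)^p},\qquad |g|_{p,1}=|g|_p+|g'|_p,$$

$$\|h\|_p=\sqrt\gamma\sum_k|h_k|_p,\qquad \|h\|_{p,1}=\sqrt\gamma\sum_k|h_k|_{p,1}.$$

Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_i$ the Hermite polynomials, with $\mathbb E\,\mathrm{He}_i(Z)^2=i!$. Define

$$G_tg(y)=\mathbb E\,g(y+\sqrt{2t}Z),\qquad Q_tg(y)=e^{-t}\,\mathbb E\,g\big(e^{-t}y+\sqrt{1-e^{-2t}}Z\big).$$

Let $D=-\partial+y$ and $A=\partial D=-\partial^2+y\partial+1$. Then $\partial_tQ_t=-AQ_t$ and $\partial Q_t=e^{-t}Q_t\partial$.

## C Gaussian iterates

### C.1 The moving frame

Call the chain $p^n$ *pass* $2n$. Call the chain $q^n$, read in its order of simulation, *pass* $2n+1$. Let $\mu^j_k=\mu_k$ for even $j$ and $\mu^j_k=\mu_{N-k}$ for odd $j$. Put $\delta^j_k=\mu^j_{k+1}-\mu^j_k$. Then $|\delta^j_k|\le\gamma v$ and $\delta^{j+1}_{k^*}=-\delta^j_k$.

Let $Y_k$ be the position after $k$ steps of pass $j$, minus $\mu^j_k$, and let $\rho^j_k$ be its density. Define $c^j_k$ by $Y_{k+1}=Y_k+\gamma c^j_k(Y_k)+\sqrt{2\gamma}Z_{k+1}$. Both halves of (1) become

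$$c^{j+1}_{k^*}(y)=-c^j_k(y+\delta^j_k)+2\,\partial\log\rho^j_{k+1}(y). \tag{4}$$

The density $\rho^{2n+1}_N$ is $q^n_0$ translated by $-a$. For Gaussian data every pass starts from $\varphi$.

### C.2 A solvable recursion

For a linear operator $r$, define the following map on sequences. It is a first-order all-pass filter followed by reversal:

$$(\mathcal B_rh)_{k^*}=-rh_k+(1-r^2)\sum_{l<k}r^{k-l-1}h_l .$$

**Lemma 5.** *For every $n\ge0$,*

$$(\mathcal B_r^{2n}h)_k=h_k-(1-r^2)\sum_{i<n}\sum_l r^{2Ni+k^*+l^*}h_l .$$

*If $r\in(0,1)$ is a number, every power of $\mathcal B_r$ has norm at most $9$ on $\ell^\infty$, and $(r^{k^*})_k$ is an eigenvector with eigenvalue $-r^N$.*

*Proof.* Let $U_0=0$ and $U_{k+1}=rU_k+h_k$. Then $(\mathcal B_rh)_{k^*}=U_k-rU_{k+1}$ and $U_N=\sum_lr^{l^*}h_l$. The sequence attached in the same way to $\mathcal B_rh$ is $\tilde U_i=U_{N-i}-r^iU_N$, since it solves the same recursion. Hence

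$$(\mathcal B_r^2h)_k=\tilde U_{k^*}-r\tilde U_{k^*+1}=h_k-(1-r^2)r^{k^*}U_N .$$

Replacing $h$ by $\mathcal B_r^2h$ therefore replaces $U_N$ by $r^{2N}U_N$. The formula follows by induction.

For a number $r$, the formula bounds the even powers by $1+(1+r)/(1+r^N)\le3$. Also $\|\mathcal B_r\|\le1+2r\le3$. If $h_k=r^{k^*}$, then $(1-r^2)U_k=r^{N-k}-r^{N+k}$, so $(\mathcal B_rh)_{k^*}=-r^{N+k}$. ∎

### C.3 Control of the Gaussian run

The *Gaussian run* is exact DSB for $p_{\rm data}=\mathcal N(a,1)$. We mark its drifts and densities with a bar. Let $\iota=1$ for the cold start and $\iota=0$ for the warm start.

**Lemma 6.** *We have $\bar c^j_k(y)=-y+\alpha^j_ky+\beta^j_k$ and $\bar\rho^j_k=\mathcal N(\nu^j_k,s^j_k)$. For $j\le3\gamma^{-1/4}$,*

$$|\alpha^j|+|s^j-1|\le C(j+1)\gamma,\qquad|\nu^j|\le2|\beta^j|,$$

$$\Big|\beta^j_k-\iota\,(-e^{-T})^j\frac{v}{\cosh T}e^{-\gamma k^*}\Big|\le C(j+1)^2\gamma v .$$

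*Proof.* We have $\alpha^0=0$, and $\beta^0=0$ for the warm start. For the cold start,

$$\beta^0_k=-\mu_k-\delta^0_k/\gamma=-(\mu+\mu')(k\gamma)+O(\gamma v)=\frac v{\cosh T}e^{-\gamma k^*}+O(\gamma v).$$

Within one pass, put $\lambda_k=1-\gamma+\gamma\alpha_k$. Then $\nu_0=0$, $s_0=1$ and

$$\nu_{k+1}=\lambda_k\nu_k+\gamma\beta_k,\qquad s_{k+1}-1=\lambda_k^2(s_k-1)+2\gamma\alpha_k+\gamma^2(1-\alpha_k)^2. \tag{5}$$

By (4), the coefficients of the next pass at index $k^*$ are

$$-\alpha_k+2(1-1/s_{k+1})\qquad\text{and}\qquad-\beta_k+2\nu_{k+1}/s_{k+1}+(1-\alpha_k)\delta_k .$$

Suppose $|\alpha|\le1/10$. Summing geometric series in (5) gives $|\nu|\le2|\beta|$, $s_k\ge1/2$ and $|s-1|\le C(|\alpha|+\gamma)$. Replacing $\lambda_k$ by $e^{-\gamma}$ in (5) changes $\nu$ by $O((|\alpha|+\gamma)|\beta|)$ and $s$ by $O((|\alpha|+\gamma)^2)$. Therefore

$$\alpha^{j+1}=\mathcal B_{e^{-2\gamma}}\alpha^j+O(\gamma+|\alpha^j|^2),$$

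$$\beta^{j+1}=\mathcal B_{e^{-\gamma}}\beta^j+O\big((\gamma+|\alpha^j|)|\beta^j|+\gamma v\big).$$

Assume $|\alpha^i|^2\le\gamma$ and $|\beta^i|\le2v$ for $i<j$. Lemma 5 then gives the stated bounds at $j$. These imply $|\alpha^j|^2\le\gamma$ and $|\beta^j|\le2v$, which closes the induction. ∎

We record two consequences. First, suppose $\gamma v^2\le\pi^2L$. Then

$$|\alpha^j|,\ |\beta^j|\le\eta\qquad\text{for }j_0\le j\le j_0+2L+1, \tag{6}$$

with $j_0=2n_0$. Under either initialization of Theorem 2, this also holds with $j_0=0$. Indeed, $j+1\le CL\gamma^{-1/20}$ in this range, so $(j+1)^2\gamma v\lesssim\gamma^{2/5}$. The main term of $\beta^j$ is at most $2\iota ve^{-(j+1)T}$. This is at most $2\pi L^{1/2-5K}$ if $j\ge2n_0$, and at most $2\pi\sqrt{L\gamma}$ if $T\ge\log(1/\gamma)$.

Second, in any dimension, Lemma 6 applied to each coordinate and Pinsker's inequality give

$$\mathrm{TV}\big(\bar\rho^j_N,\mathcal N(0,\mathbf I)\big)\le C\big(\iota\, ve^{-(j+1)T}+(j+1)^2\gamma(v+\sqrt d)\big). \tag{7}$$

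## D Linear estimates

In Appendices D and E we assume $\gamma v^2\le\pi^2L$, so that $|\delta^j_k|\lesssim\sqrt\gamma$. Put $\mathcal B=\mathcal B_{Q_\gamma}$ and

$$(\mathcal H_jh)_{k^*}=-h_k(\cdot+\delta^j_k)+2\gamma\sum_{l\le k}AQ_{(k-l+1)\gamma}h_l,$$

$$(\mathcal F_jh)_{k^*}=-h_k(\cdot+\delta^j_k)-2\gamma\sum_{l\le k}\partial^2G_{(k-l+1)\gamma}h_l .$$

Lemma 9 will show that $\mathcal H_j$ approximates the linearization of (4). The operators $\mathcal F_j$ and $\mathcal B$ model it at high and low frequencies respectively.

### D.1 Proof of Proposition 1

The row and column sums of $V$ are at most $\omega/(e^\omega-1)\le1$, so $\|H\|\le3$. The matrix $V$ is invertible. For $z=Vh$ and $z_{-1}=0$ we have $\omega h_k=e^\omega z_k-z_{k-1}$. Hence

$$\frac\omega4\big(\|Hh\|^2-\|h\|^2\big)=(\omega-e^\omega\cos\theta)\|z\|^2+\mathrm{Re}\Big(e^{\mathrm i\theta}\sum_kz_{k-1}\bar z_k\Big).$$

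After a change of phases, the last term is half the adjacency form of a path with $N$ vertices. Its maximum over unit vectors is $\cos(\pi/(N+1))$. This proves the criterion.

Finally, $-e^{-\omega}\mathbf I+2V$ is a Toeplitz matrix with symbol $-e^{-\omega}+2\omega/(e^\omega-\zeta)$ on $|\zeta|=1$. This symbol traces a circle symmetric about the real axis, so its modulus is largest at $\zeta=\pm1$. Both values lie in $[-1,1]$, because $2\omega\le e^\omega-e^{-\omega}$. ∎

### D.2 High frequencies

**Lemma 7.** *For $n\le2L+2$, we have $\|\mathcal F_{j+n-1}\cdots\mathcal F_jh\|_0\lesssim3^n\|h\|_0$. If $\gamma v^2\le\eta^2$, the factor $3^n$ can be omitted.*

*Proof.* **General case.** Gaussian integration by parts gives

$$|\partial^{2p}G_tg|_0\le(2t)^{-p}\,\mathbb E|\mathrm{He}_{2p}(Z)|\,|g|_0\le(2t)^{-p}\sqrt{(2p)!}\,|g|_0\le p!\,t^{-p}|g|_0 .$$

Expand each factor of the product into its translation part and its convolution part. Fix an input index and a choice of $p\ge1$ convolution parts. Their durations $i_1\gamma,\dots,i_p\gamma$, with each $i_s\in\{1,\dots,N\}$, determine all intermediate indices and the output index.

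The corresponding term is a translation composed with $\pm2^p\gamma^p\partial^{2p}G_{M\gamma}$, where $M=\sum_s i_s$. At most $M^{p-1}/(p-1)!$ choices of durations have sum $M$. Their total contribution to the operator norm is at most

$$2^p\sum_{M\le pN}\frac{M^{p-1}}{(p-1)!}\cdot\frac{p!}{M^p}\le2^pp\,(1+\log(pN))\lesssim2^p .$$

The term $p=0$ has norm $1$, and $\sum_p\binom np2^p=3^n$.

**No translations.** Let $\mathcal F$ be $\mathcal F_j$ with $\delta=0$. We show that $\|\mathcal F^nh\|_0\lesssim\|h\|_0$. Rescale space so that $\gamma=1$. Up to reversal of indices, $\mathcal F^n$ is a Fourier multiplier with a matrix symbol $\Pi(\xi)$. This symbol is a product of $n$ factors, alternately $-\mathbf I+2V$ and its transpose, with $\omega=\xi^2$. Each factor is an $\ell^2$ contraction by Proposition 1.

Fix $l$ and let $\Gamma(\xi)$ be column $l$ of $\Pi-(-1)^n\mathbf I$. It suffices to show that $\sum_k\|\check\Gamma_k\|_{L^1}\lesssim1$, where the check denotes inverse Fourier transform.

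Let $\varrho\in2^{\mathbb Z}$ and $\varrho/2\le|\xi|\le2\varrho$. Put $b=\min(\varrho^2,1)/(8n)$, so $b\le\omega/(2n)$, and use the norm $\|z\|_b^2=\sum_ke^{2b|k-l|}|z_k|^2$. Conjugation by this weight changes $V$ by a matrix whose absolute row and column sums are at most

$$\sum_{i\ge0}\omega e^{-\omega(i+1)}(e^{bi}-1)\le C/n .$$

So every subproduct of $\Pi$ has norm at most $C$ for $\|\cdot\|_b$.

The entries of $V$ and $\xi\partial_\xi V$ at distance $i$ from the diagonal are at most $C\omega e^{-3\omega(i+1)/4}$ in absolute value. Hence these matrices and their transposes have norm at most $C$ for $\|\cdot\|_b$, and their $l$-th columns have norm at most $C\varrho e^{-\varrho^2/32}$. Telescope $\Pi-(-1)^n\mathbf I$ according to the first factor in which $V$ or $V^\top$ is used. This gives

$$\|\Gamma\|_b+\|\xi\Gamma'\|_b\le Cn^2\varrho e^{-\varrho^2/32}.$$

Let $(\psi_\varrho)$ be a smooth dyadic partition of unity. By the Cauchy–Schwarz inequality and Plancherel's identity,

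$$\|(\psi_\varrho\Gamma_k)^\vee\|_{L^1}^2\le\frac C\varrho\int_{\varrho/2\le|\xi|\le2\varrho}\big(|\Gamma_k|^2+|\xi\Gamma_k'|^2\big)\,\mathrm d\xi .$$

Since $\sum_ke^{-2b|k-l|}\le C\min(1/b,N)$, the Cauchy–Schwarz inequality in $k$ yields

$$\sum_k\|(\psi_\varrho\Gamma_k)^\vee\|_{L^1}\le Cn^{5/2}\varrho e^{-\varrho^2/32}\min\big(1+\varrho^{-1},\sqrt N\big).$$

The sum over $\varrho$ is at most $Cn^{5/2}\log N\lesssim1$.

**Small translations.** Let $\gamma v^2\le\eta^2$. In $\mathcal F_{j+1}\mathcal F_j$ the product of the two translation parts is the identity. Thus $\mathcal F_{j+1}\mathcal F_j-\mathcal F^2$ contains only mixed terms. Each is a translation by some $\delta$ minus the identity, composed with $2\gamma\partial^2G_{i\gamma}$. Its norm is at most $C|\delta|\gamma(i\gamma)^{-3/2}\le C\eta\, i^{-3/2}$. So the difference has norm at most $C\eta$.

Let $M_0\lesssim1$ bound the powers of $\mathcal F$ up to $2L+2$. A product of at most $L+1$ pairs then has norm at most $M_0(1+CM_0\eta)^{L+1}\le2M_0$. A leftover single factor has norm $\lesssim1$. ∎

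### D.3 Low frequencies

**Lemma 8.** *For $n\le2L+2$ and every $j$,*

$$\|\mathcal B^nh\|_{3,1}\lesssim\|h\|_{1,1},$$

$$\|(\mathcal H_j-\mathcal F_j)h\|_{1,1}\lesssim\|h\|_0,$$

$$\|(\mathcal H_j-\mathcal B)h\|_5\lesssim\sqrt\gamma\,\|h\|_{3,1}.$$

*Proof.* All times below lie in $(0,3L^2]$, and $i,p\le5$ in the derivative bounds. Differentiating the Gaussian kernel gives $|\partial^iQ_tg|_p\le Ct^{-i/2}|g|_p$. Moving one derivative onto $g$, we deduce

$$\begin{aligned}|AQ_tg|_{p+1}&\lesssim t^{-1/2}|g|_{p,1},\\ |AQ_tg|_{p+1,1}&\lesssim t^{-1}|g|_{p,1},\\ |A^2Q_tg|_{p+2}&\lesssim t^{-3/2}|g|_{p,1}.\end{aligned} \tag{8}$$

*First bound.* With $r=Q_\gamma$ we have $(1-r^2)r^i=\int_{i\gamma}^{(i+2)\gamma}AQ_t\,\mathrm dt$. As a map from $|\cdot|_{p,1}$ to $|\cdot|_{p+1,1}$, it has norm $\lesssim1/(i+1)$. This follows from (8) if $i\ge1$, and from boundedness of $Q_t$ if $i=0$.

In Lemma 5, for fixed $l$, the exponents $2Ni+k^*+l^*$ are distinct. Summing a harmonic series shows that $\mathcal B$ and its even powers have norm $\lesssim1$ from $\|\cdot\|_{p,1}$ to $\|\cdot\|_{p+1,1}$. Composing them gives the claim.

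*Second bound.* The kernels of $\partial^iQ_t$ and $\partial^iG_t$ are shifted and rescaled copies of $\mathrm{He}_i\varphi$. For $t\le1$, their widths and prefactors agree up to a factor $1+O(t)$, and their centres differ by at most $t|y|$. Their $L^1$ distance is therefore at most $Ct^{-i/2}(t+\sqrt t|y|)$. For $t\ge1$, each has $L^1$ norm at most $Ct^{-i/2}$. Thus

$$|\partial^i(Q_t-G_t)g|_1\le Ct^{(1-i)/2}|g|_0 . \tag{9}$$

Now $AQ_t+\partial^2G_t=-\partial^2(Q_t-G_t)+y\partial Q_t+Q_t$. Hence $|(AQ_t+\partial^2G_t)g|_{1,1}\lesssim t^{-1}|g|_0$, and we again sum a harmonic series.

*Third bound.* The diagonal term of $\mathcal H_j-\mathcal B$ is

$$\big(h_k-h_k(\cdot+\delta^j_k)\big)+(Q_\gamma-1)h_k+2\gamma AQ_\gamma h_k .$$

Its norm $|\cdot|_5$ is $\lesssim\sqrt\gamma|h_k|_{3,1}$. The term with $k-l=i\ge1$ is

$$\int_{(i-1)\gamma}^{(i+1)\gamma}\big(AQ_{(i+1)\gamma}-AQ_t\big)h_l\,\mathrm dt .$$

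Its norm is $\lesssim\sqrt\gamma\,i^{-3/2}|h_l|_{3,1}$, by the first line of (8) if $i=1$ and the third line if $i\ge2$. We sum over $i$. ∎

## E Nonlinear estimates

From now on

$$\xi=(\gamma L)^{-1/2},\qquad u_0(y)=\epsilon\big(\cos\xi y-e^{-\xi^2/2}\big),\qquad0\le\epsilon\le1/4 .$$

Then $(1+u_0)\varphi$ is a probability density.

### E.1 One pass

The next lemma assumes nothing about the drift outside a window, so we never need to control the iterates in the tails.

**Lemma 9.** *Let $2L\le R\le3L^2$. Let $\bar\rho_k$ be the densities of a chain started from $\varphi$ with drifts $\bar c_k(y)=-y+\alpha_ky+\beta_k$, where $|\alpha|,|\beta|\le\eta$. Let $\rho_k$ be the densities of a chain started from $(1+u_0)\varphi$, with measurable drifts equal to $\bar c_k+h_k$ on $[-R,R]$. Assume $\Theta:=\epsilon+\|h\|_3\le\sqrt\eta$. Put $u_k=\rho_k/\bar\rho_k-1$ and $\mathcal E=(\eta+\Theta)\Theta+e^{-L^2/4}$. With suprema over $|y|\le R-L$, the following hold:*

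$$\text{(a)}\quad\sup\Big|u_N-\gamma\sum_{l<N}DQ_{(N-l)\gamma}h_l\Big|\lesssim\mathcal E;$$

$$\text{(b)}\quad\sqrt\gamma\sum_{k=1}^N\sup\Big|\partial\log(1+u_k)-\partial G_{k\gamma}u_0-\gamma\sum_{l<k}AQ_{(k-l)\gamma}h_l\Big|\lesssim\mathcal E;$$

$$\text{(c)}\quad\rho_N(\{|y|>L\})\le e^{-L^2/4}.$$

*Proof.* We use $\lambda_k,\nu_k,s_k$ from (5). They satisfy

$$|\nu_k|+|s_k-1|\le C\eta,\qquad|\nu_{k+1}-\nu_k|+|s_{k+1}-s_k|+|\log\lambda_k+\gamma|\le C\eta\gamma. \tag{10}$$

Put $\theta_l=\sqrt\gamma\sup_{[-R,R]}|h_l|$, so that $\sum_l\theta_l\lesssim\Theta$.

**Step 1: truncation.** Consider the chain with drifts $\bar c_k+h_k\mathbf 1_{[-R,R]}$. Since $0<\lambda_k<1$, it stays within $\sqrt\gamma\sum_l\theta_l\le1$ of the affine chain with the same starting point and noise. That affine chain has densities at most $2\bar\rho_k$. Since $\eta R^2\le1$, the truncated chain leaves $[-R,R]$ with probability at most

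$$P=CNe^{-(R-1)^2/2}.$$

Otherwise it coincides with the original chain. The same coupling bounds the probability in (c) by $P+Ce^{-(L-1)^2/2}$, which proves (c).

Each step ends with a convolution by $\mathcal N(0,2\gamma)$. So truncation changes $\rho_k$ and $\rho_k'$ by at most $CP/\gamma$. On $|y|\le R-L$ we have $\bar\rho_k\ge e^{-(R-L)^2/2}/C$ and $|\bar\rho_k'/\bar\rho_k|\le2R$. Moreover $(R-1)^2-(R-L)^2\ge2L^2$. Hence truncation changes $u_k$ and $u_k'$ there by at most $e^{CL-L^2}$.

For these $y$, the kernel of $Q_t$ has variance at most $1$ and is centred at distance at least $L$ from the complement of $[-R,R]$. So truncating $h$ changes the sums in (a) and (b) by at most $e^{CL-L^2/2}$.

These changes are negligible in (a) and (b), given the bounds on $u_k$ and $u_k'$ obtained in Step 3. We may therefore work with the truncated chain and assume that $h$ vanishes outside $[-R,R]$.

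**Step 2: kernels.** Let $l<k$ and $t=(k-l)\gamma$. Write the transition density of the affine chain from step $l$ to step $k$ as $\kappa_{lk}(x,y)\bar\rho_k(y)$. Gaussian conditioning gives

$$\bar\rho_l(x)\kappa_{lk}(x,y)=\tau^{-1}\varphi(\zeta),\qquad\zeta=\frac{x-\nu_l-\chi(y-\nu_k)}\tau,$$

where

$$\chi=\frac{s_l}{s_k}\lambda_l\cdots\lambda_{k-1},\qquad\tau^2=2\gamma\,\frac{s_l}{s_k}\sum_{i=l+1}^k(\lambda_i\cdots\lambda_{k-1})^2 .$$

By (10) and $t\le L$,

$$|\chi-e^{-t}|+|\nu_l-\chi\nu_k|\lesssim\eta t,\qquad\Big|\frac{\tau^2}{1-e^{-2t}}-1\Big|\lesssim\eta . \tag{11}$$

In particular $\gamma\le\tau^2\le2$ and $t\lesssim\tau^2$. For $i,i'\le2$,

$$\bar\rho_l\,\partial_x^i\partial_y^{i'}\kappa_{lk}=\partial_y^{i'}\Big(\partial_x+\frac{x-\nu_l}{s_l}\Big)^i\big[\tau^{-1}\varphi(\zeta)\big].$$

This equals $\tau^{-1-i-i'}\varphi(\zeta)$ times a fixed polynomial in $\zeta$, $\chi$, $\tau^2/s_l$ and $\tau(x-\nu_l)/s_l$.

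Moving $x\in[-R,R]$ by at most $\sqrt\gamma$ changes $\zeta$ by at most $1$, and $\bar\rho_l(x)$ by at most a factor $2$. Thus, for $|y|\le R$,

$$\int_{-R}^R\bar\rho_l(x)\sup_{|x'-x|\le\sqrt\gamma}\big|\partial_x^i\partial_y^{i'}\kappa_{lk}(x',y)\big|\,\mathrm dx\lesssim t^{-(i+i')/2}. \tag{12}$$

Now replace $(\chi,\tau^2,\nu_l,\nu_k,s_l)$ by $(e^{-t},1-e^{-2t},0,0,1)$. Then $\bar\rho_l\partial_x\kappa_{lk}$ becomes $e^{-t}(y-e^{-t}x)\tau^{-3}\varphi(\zeta)$, which is the kernel of $DQ_t$. By (11), the replacement moves $\zeta$ by $\lesssim\eta(1+|\zeta|)$. It moves $\log\tau$ and the other arguments of the polynomial by $\lesssim\eta$. Therefore, for $i'\in\{0,1\}$ and $|y|\le R$,

$$\Big|\int h_l\,\bar\rho_l\,\partial_x\partial_y^{i'}\kappa_{lk}\,\mathrm dx-\partial^{i'}DQ_th_l\Big|\lesssim\eta\,t^{-(1+i')/2}\sup|h_l| . \tag{13}$$

**Step 3: expansion.** A perturbed step from $x$ is an affine step from $x+\gamma h_l(x)/\lambda_l$. Telescoping over the steps gives

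$$u_k(y)=I_k(y)+\sum_{l<k}\int_{-R}^R(1+u_l(x))\Big[\kappa_{lk}\Big(x+\frac{\gamma h_l(x)}{\lambda_l},y\Big)-\kappa_{lk}(x,y)\Big]\bar\rho_l(x)\,\mathrm dx .$$

Here, with $\chi$ and $\tau$ taken at $l=0$,

$$I_k(y)=\epsilon\Big(e^{-\tau^2\xi^2/2}\cos\big(\xi\chi(y-\nu_k)\big)-e^{-\xi^2/2}\Big).$$

The displacement of $x$ is at most $2\sqrt\gamma\,\theta_l\le\sqrt\gamma$. If $|u_l|\le1$ on $[-R,R]$, then (12) bounds the $l$-th term by $\lesssim\sqrt\gamma\,\theta_lt^{-1/2}\le\theta_l$. By induction on $k$, we get $|u_k|\lesssim\Theta$ on $[-R,R]$. In particular $|u_k|\le1/4$ there.

Expand the bracket to first order, and use (12), (13), $t\ge\gamma$ and $\theta_l\lesssim\Theta$. For $i'\in\{0,1\}$, the $i'$-th derivative of the $l$-th term equals $\gamma\partial^{i'}DQ_th_l$ up to an error

$$\lesssim(\eta+\Theta)\sqrt\gamma\,\theta_l\,t^{-(1+i')/2}.$$

For $i'=0$, the sum of these errors over $l$ is $\lesssim(\eta+\Theta)\Theta$. For $i'=1$, their sum over $l$ and $k$, multiplied by $\sqrt\gamma$, obeys the same bound because $\sum_{k>l}1/(k-l)\lesssim1$.

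It remains to treat $I_k$. If $k\ge L^3$, then $\tau^2\xi^2/2\ge3L^2/4$. So $I_k$, $I_k'$ and $\partial G_{k\gamma}u_0$ are all bounded by $\epsilon e^{-L^2/2}$. This case includes $k=N$, which proves (a). If $k<L^3$, then $t\lesssim\gamma$. The phase of $I_k$ differs from $\xi y$ by $\lesssim\sqrt\gamma$, and (11) gives $|I_k'-\partial G_{k\gamma}u_0|\lesssim\eta\epsilon\xi$.

This proves (b) with $u_k'$ in place of $\partial\log(1+u_k)$. The same bounds give $\sqrt\gamma\sum_k\sup|u_k'|\lesssim\Theta$. Since $|\partial\log(1+u_k)-u_k'|\le2|u_ku_k'|$, part (b) follows. ∎

### E.2 Many passes

Let $j_0$ be even and satisfy (6). Renumber the passes so that $j_0=0$.

A *perturbed run* has the same drift as the Gaussian run in pass $0$. Its even passes start from $(1+u_0)\varphi$ and its odd passes from $\varphi$. An error $E^j_{k^*}$ is added to the right-hand side of (4). Define the sources $S^j$ and the linear solution $g^j$ by

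$$S^j_{k^*}=E^j_{k^*}+2\cdot\mathbf 1_{j\text{ even}}\,\partial G_{(k+1)\gamma}u_0,$$

$$g^0=0,\qquad g^{j+1}=\mathcal F_jg^j+S^j .$$

**Proposition 10.** *Let $\Lambda=3$, or let $\Lambda=1$ if $\gamma v^2\le\eta^2$. Let $J\le2L+1$ and $e^{-10L}\le\sigma\le\eta\Lambda^{-J}$. Assume $\epsilon\le\sigma$ and $\|S^j\|_0\le\sigma$ for all $j$. Put*

$$U=-\gamma\sum_l\partial G_{(N-l)\gamma}\,g^J_l .$$

*Then $|U|_0\lesssim\Lambda^J\sigma$ and*

$$\int\big|\rho^J_N-(1+U)\bar\rho^J_N\big|\lesssim\eta\Lambda^J\sigma .$$

*Proof.* Let $R_j=(2L+4-j)L$ and $W_j=[-R_j,R_j]$. We construct $h^j=g^j+z^j+w^j$, equal to $c^j-\bar c^j$ on $W_j$. Set $z^0=w^0=0$ and

$$w^{j+1}=\mathcal Bw^j+(\mathcal H_j-\mathcal F_j)(g^j+z^j),\qquad z^{j+1}=\mathcal F_jz^j+\Delta^j .$$

Here $\Delta^j$ vanishes outside $W_{j+1}$, and on $W_{j+1}$ it is

$$\Delta^j=\big[c^{j+1}-\bar c^{j+1}-\mathcal H_jh^j-S^j\big]+(\mathcal H_j-\mathcal B)w^j .$$

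Adding the three recursions shows that $h^{j+1}=c^{j+1}-\bar c^{j+1}$ on $W_{j+1}$.

Let $j\le J$, and suppose $\|\Delta^i\|_0\le\Lambda^i\sigma$ for $i<j$. Unroll the recursions, and apply Lemma 7 and the first two bounds of Lemma 8. This gives

$$\|g^j\|_0+\|z^j\|_0+\|w^j\|_{3,1}\lesssim\Lambda^j\sigma\le\eta . \tag{14}$$

So Lemma 9 applies to pass $j$ with $R=R_j$ and $\Theta\lesssim\Lambda^j\sigma$, taking $\epsilon=0$ in odd passes. By (4), on $W_{j+1}$ we have

$$c^{j+1}_{k^*}-\bar c^{j+1}_{k^*}=-h^j_k(\cdot+\delta^j_k)+2\,\partial\log(1+u_{k+1})+E^j_{k^*} .$$

Thus Lemma 9(b) bounds the bracket in $\Delta^j$. The third bound of Lemma 8 controls the other term, as $R_j\lesssim1$. We obtain

$$\|\Delta^j\|_0\lesssim(\eta+\Lambda^j\sigma+\sqrt\gamma)\Lambda^j\sigma+e^{-L^2/4}\lesssim\eta\Lambda^j\sigma .$$

The hidden exponent depends on neither $j$ nor $K$. For large $K$ we get $\|\Delta^j\|_0\le\Lambda^j\sigma$, which closes the induction. Lemma 7 now gives $\|z^J\|_0\lesssim\eta\Lambda^J\sigma$.

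Apply Lemma 9(a) to pass $J$. By (9) and the derivative bounds for $Q_t$,

$$|DQ_tg+\partial G_tg|_1\le C|g|_0,\qquad|DQ_tz|_1\lesssim t^{-1/2}|z|_0,\qquad|DQ_tw|_4\le C|w|_{3,1}.$$

Hence, on $[-L,L]$,

$$|u_N-U|\lesssim\eta\Lambda^J\sigma+\sqrt\gamma\|g^J\|_0+\|z^J\|_0+\sqrt\gamma\|w^J\|_{3,1}\lesssim\eta\Lambda^J\sigma .$$

Also $|U|_0\le C\|g^J\|_0\lesssim\Lambda^J\sigma$ by (14). Outside $[-L,L]$ we use Lemma 9(c) and the Gaussian tail of $\bar\rho^J_N$. ∎

### E.3 The growing ripple

Let $\omega=\gamma\xi^2=1/L$ and $\mathsf e_k=e^{-\omega(k+1)}$. Define the source $S$ by

$$S_{k^*}=2\,\partial G_{(k+1)\gamma}u_0=-2\epsilon\xi\,\mathsf e_k\sin\xi y .$$

It can be produced in two ways:

- **(i)** by data $(1+u_0)\varphi$ and no regression errors, so that $S^j=S$ for even $j$ and $S^j=0$ for odd $j$;
- **(ii)** by Gaussian data and the single error $E^0=S$, so that $S^0=S$ and $S^j=0$ for $j\ge1$.

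**Proposition 11.** *Let $\gamma v^2=\pi^2L$, $2\le n\le L$ and $J=2n+1$. Take $\epsilon=\eta3^{-J}/(2\sqrt L)$. In both cases,*

$$\int\cos(\xi y)\,\rho^J_N(y)\,\mathrm dy\ge3\eta^2 .$$

*Proof.* Let $\sigma=\eta3^{-J}$. Then $\|S\|_0\le2\sqrt L\,\epsilon=\sigma$ and $\sigma\ge e^{-10L}$. So Proposition 10 applies with $\Lambda=3$.

**Reduction to a nonnegative matrix.** We have $\gamma v\xi=\pi$ and $|\mu''|\le v$. Hence $|\xi\delta^0_k+\pi|\le\pi(k+1)\gamma$.

Let $H=\mathbf I+2V$, which is (2) at $\theta=\pi$. Define nonnegative vectors by $\phi^0=0$ and

$$\phi^{j+1}=H\phi^j+2\cdot\mathbf 1_{S^j\ne0}\,\mathsf e\quad(j\text{ even}),\qquad\phi^{j+1}=H^\top\phi^j\quad(j\text{ odd}).$$

Let $\tilde g^j$ equal $-\epsilon\xi\phi^j_k\sin\xi y$, at index $k$ for even $j$ and at index $k^*$ for odd $j$. If every translation were by $\pm\pi/\xi$, then $\tilde g^j$ would solve the recursion for $g^j$. Its actual defect in pass $j$ has norm at most

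$$\pi\gamma\epsilon\sum_k(k+1)\phi^j_k .$$

We can write $H_{kl}=\Lambda_0\,\mathbb P(\Xi=k-l)$, where

$$\Lambda_0=1+\frac{2\omega}{e^\omega-1}\in[3-1/L,\,3].$$

Here $\Xi\ge0$ is a mixture of $0$ and a geometric variable, with $\mathbb E\,\Xi\le L$. The sums $M_0^j=\sum_k\phi^j_k$ and $M_1^j=\sum_k(k+1)\phi^j_k$ therefore satisfy

$$M_0^{j+1}\le3M_0^j+2L,\qquad M_1^{j+1}\le3M_1^j+3LM_0^j+2L^2 .$$

So $M_1^j\lesssim3^j$, and Lemma 7 gives $\|g^J-\tilde g^J\|_0\lesssim\gamma3^J\sigma=\gamma\eta$. Consequently

$$|U-\mathsf A\cos\xi y|_0\lesssim\gamma\eta,\qquad\text{where }\mathsf A=\epsilon\omega\langle\mathsf e,\phi^J\rangle . \tag{15}$$

**Growth.** Entrywise, $\phi^J\ge2(HH^\top)^n\mathsf e$ and $H^\top\mathsf e\ge\mathsf e$. With $p=n-1$, this gives

$$\langle\mathsf e,\phi^J\rangle\ge2e^{-2\omega}\big((H^\top H)^p\big)_{00}.$$

Take independent copies $\Xi_i,\Xi_i'$ of $\Xi$. Consider the walk from $0$ with steps $+\Xi_1,-\Xi_1',\dots,+\Xi_p,-\Xi_p'$. The last matrix entry is $\Lambda_0^{2p}$ times the probability that this walk stays in $[0,N-1]$ and ends at $0$.

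By Markov's inequality, $\sum_i\Xi_i\le2pL$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,

$$\mathbb P\Big(\sum_i\Xi_i=\sum_i\Xi_i'\le2pL\Big)\ge\frac1{4(2pL+1)} .$$

We now use the cyclic shift argument of Spitzer (1956). This event is invariant under the $p$ cyclic shifts of the pairs $(\Xi_i,\Xi_i')$. On the event, the shift that starts at a minimum of the walk keeps it in $[0,2pL]\subset[0,N-1]$. So the required probability is at least $1/(4p(2pL+1))$.

Also $\Lambda_0^{2p}\ge9^p(1-1/(3L))^{2L}\ge9^p/3$. Hence $\mathsf A\ge L^{-C}\eta$.

**Conclusion.** The Fourier transform of $\bar\rho^J_N$ at $\xi$ and $2\xi$ has modulus at most $e^{-\xi^2/4}\le\eta^2$. Proposition 10 and (15) give

$$\int\cos(\xi y)\,\rho^J_N\,\mathrm dy\ \ge\ \tfrac12L^{-C}\eta-L^C\eta^2\ \ge\ 3\eta^2,$$

since $K$ is large. ∎

## F Proofs of the main theorems

### F.1 The product construction

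Recursion (1) and both initializations are equivariant under orthogonal maps. For product data and coordinatewise errors, (1) acts separately on each coordinate.

For each $n\in[n_1,L]$, take a block of $B=4L\eta^{-4}$ coordinates. Give each of them the mean $a_i=\pi\sqrt{L/\gamma}\,\tanh T$, so that $\gamma v_i^2=\pi^2L$, and the amplitude $\epsilon_i$ of Proposition 11 for that $n$.

There are at most $4L^{4K+2}$ such coordinates. Since $d\ge L^{C_\star}$ and $\gamma v^2\ge L^{C_\star}$, we can choose an orthonormal basis in which $a$ has these coordinates, with the rest of its norm in one further coordinate. Coordinates outside the blocks are not perturbed. Note that

$$\epsilon_i\le9^{-n_1}\le\gamma^{2m}. \tag{16}$$

Consider the average of $\cos(\xi(x_i-a_i))$ over the block attached to $n$. Under the output of the renumbered pass $2n+1$, its mean is at least $3\eta^2$ by Proposition 11. Under the data, its mean is at most $\epsilon_i+e^{-\xi^2/2}\le\eta^2$.

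By Hoeffding's inequality, comparing this average with $2\eta^2$ distinguishes the two laws, with each error probability at most $e^{-B\eta^4/2}=e^{-2L}$. Their total variation distance is therefore at least

$$1-2e^{-2L}\ge1-\gamma . \tag{17}$$

### F.2 Proof of Theorem 2

Use case (i) with $j_0=0$, which (6) permits. Thus

$$\Psi(x)=\sum_i\log\Big(1+\epsilon_i\big(\cos(\xi(x_i-a_i))-e^{-\xi^2/2}\big)\Big).$$

By (16), its derivatives of order at most $m$ are bounded by $C_mL^{C_\star}\gamma^{2m}\xi^m\le\gamma^m$, where $C_m$ depends only on $m$. Part (b) is (17).

For part (a), apply Proposition 10 with $J=1$ to each block coordinate. Together with (16), it shows that $q^0_0$ is within $\gamma$ of the output of the Gaussian run. The data are within $\gamma$ of $\mathcal N(a,\mathbf I)$. We conclude by (7) with $j=1$, since $\iota e^{-T}\le\gamma$. ∎

### F.3 Proof of Theorem 3

Part (a) is (7) with $j=2n+1$.

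For (b), use case (ii) with $j_0=2n_0$. The error $E^0$ is then added to $b^{n_0}$. By (16), its Euclidean norm is at most $2\xi L^{C_\star}\gamma^{2m}\le\gamma^m$. The renumbered pass $2n+1$ is $q^{n_0+n}$, so (17) gives the claim.

For (c), we also reserve one unperturbed coordinate with mean

$$a'=Le^{2(n_0+n_1)T}\le2L^{1+C_\star/2}\gamma^{-1/2-2mT}\le\gamma^{-2/3}.$$

The assumption on $\|a\|$ leaves room for it. Let $n<n_0+n_1$ and $j=2n+1$, in the original numbering. In this coordinate, (5) gives

$$\nu^j_N=\gamma\sum_k\lambda_{k+1}\cdots\lambda_{N-1}\,\beta^j_k,$$

and each product lies in $[e^{-2T},1]$. Since $T\le1/40$ and $j+1\le CL\gamma^{-1/20}$, Lemma 6 yields

$$|\nu^j_N|\ \ge\ a'e^{-jT}\,\frac{Te^{-3T}}{\sinh T}-C(j+1)^2\gamma a'\ \ge\ L/2 .$$

So this coordinate of $q^n_0$ is Gaussian, with variance at most $2$ and mean at distance at least $L/2$ from the data mean. Its total variation distance from the corresponding data marginal is at least $1-2e^{-L^2/64}\ge1-\gamma$. The remaining values of $n$ are covered by (b). ∎

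### F.4 Proof of Theorem 4

By symmetry we may assume $a\ge0$. Take $j_0=2n_0$, $\epsilon=0$, $J=2n+1$ and

$$\sigma=\max\big(L\mathtt M\gamma^{-1/2},\,e^{-10L}\big).$$

Then $\|S^j\|_0\le\sqrt\gamma N\mathtt M\le\sigma$. Let $\Lambda=3$ for the first claim. For the second, let $\Lambda=1$, which is allowed since $L^{-C_\star}\le\eta^2$.

If $\sigma\le\eta\Lambda^{-J}$, Proposition 10 bounds the distance by $L^C\Lambda^J\sigma$. This is at most $L^{C_\star}\Lambda^{2n}\mathtt M\gamma^{-1/2}+e^{-L}$, as required.

Otherwise $L\mathtt M\gamma^{-1/2}>\eta\Lambda^{-J}$, because $e^{-10L}\le\eta\Lambda^{-J}$. The claimed bound then exceeds $1$ and holds trivially. ∎
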